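\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Adaptation to an unknown filter and confidence bands\\ in the fixed design regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian regression on a regular grid, with known variance $\sigma^2$, assuming only that some unknown linear filter recovers the regression function well. If the filter lives on a given cube of $N$ points and has Euclidean norm at most $\rho/\sqrt N$, with $\rho\ge1$, a second-order cone program mimics it at a point up to a factor of order $\rho\sqrt{\log N}$. Juditsky and Nemirovski obtained $\rho^3\sqrt{\log N}$ and asked whether the extra $\rho^2$ could be removed. Our factor is optimal for $2\le\rho\le N^{1/4-\gamma}$, with $\gamma>0$ fixed.

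On a periodic design of $n$ points, we deduce the cost of adapting in sup-norm to all symmetric convex translation invariant classes. A minimax risk $a\ge\sigma n^{-1/2+\gamma}$ becomes, in the worst case and up to constants, $\min\{a^2/a_*,\sigma\sqrt{\log n}\}$, where $a_*=\sigma\sqrt{(\log n)/n}$. We also find the separation that honest adaptive confidence bands need over two periodic classes defined by filters, when the oracle rates are those of smoothness indices above $1/2$.
\end{abstract}

\section{Introduction}

Suppose that the data are
\begin{equation}\label{model}
Y(x)=f(x)+\varepsilon(x),\qquad x\in\mathcal X,
\end{equation}
with $f$ an unknown real function and $\varepsilon(x)$ independent $\mathcal N(0,\sigma^2)$ variables, $\sigma$ being known. The design $\mathcal X$ is a cube in $\Z^d$ or, in the periodic case, a finite abelian group such as $\Z_n$. In dimension one this is, after rescaling, regression at the points $i/n$.

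Mass\'e and Meiniel \cite{MM} treat this model for H\"older functions of unknown smoothness $t$. They give an estimator whose sup-norm risk has the optimal order
\[
r_n(t)=\left(\frac{\log n}{n}\right)^{t/(2t+1)},
\]
and they determine when adaptive confidence bands exist. Their estimator, like the more general one of Goldenshluger and Lepski \cite{GL}, selects from a parametric list of kernels drawn up in advance. We ask what can be done with no such list.

We begin with the parameter space. A \emph{filter} is a finitely supported real function $K$, and it acts by $K*u(x)=\sum_yK(y)u(x-y)$. Write $\|\cdot\|$ for the Euclidean norm, and $\|u\|_S=\|u1_S\|$. The estimator $K*Y(x)$ has bias $K*f(x)-f(x)$ and standard deviation $\sigma\|K\|$. Over a symmetric convex class, some linear estimator of $f(0)$ is minimax up to a constant \cite{Don}, and if the class is translation invariant the same weights serve at every point. The existence of a good filter is thus the property that all these classes share.

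For an integer $T\ge1$, let $Q_T=\{-T,\dots,T\}^d$ and $N=(2T+1)^d$. Following Juditsky and Nemirovski \cite{JN}, for $\rho\ge1$ and $\theta\ge0$ let $\W(\rho,\theta)$ be the set of functions $f$ on $\Z^d$ for which some filter $K$, supported in $Q_T$ and depending on $f$, satisfies
\[
\|K\|\le\frac{\rho}{\sqrt N},\qquad \max_{x\in Q_{3T}}|f(x)-K*f(x)|\le\frac{\theta}{\sqrt N}.
\]
For suitable parameters this class contains smooth functions, modulated smooth functions, exponential polynomials and harmonic functions \cite{JN}. Take $\mathcal X=Q_{4T}$. An oracle who knows $K$ estimates $f(0)$ with root mean square error at most $(\theta+\sigma\rho)/\sqrt N$. Without knowing $K$, Juditsky and Nemirovski \cite[Theorem 4]{JN} achieve the order
\[
\rho^3\,\frac{\theta+\sigma\rho\sqrt{\log N}}{\sqrt N}.
\]
They compare this with a lower bound of order $\sigma\rho^2\sqrt{(\log N)/N}$ in dimension one (see also \cite{HJNO15}), and leave open whether the remaining factor $\rho^2$ can be eliminated. The later improvements that we know of \cite{HJNO18,Ost} require $f$ to lie in or near a translation invariant subspace of small dimension. We show that the factor can be eliminated on the whole class.

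Throughout, $P_f$ and $E_f$ refer to model~\eqref{model}, and $C,c$ are positive constants which depend only on their subscripts.

\begin{theorem}\label{thm1}
Let $T\ge1$, $\rho\ge1$, $\theta\ge0$ and $\mathcal X=Q_{4T}$.
\begin{itemize}
\item[(i)] There is an estimator $\hat f(0)$, given by a second-order cone program which does not involve $\theta$, such that
\[
\sup_{f\in\W(\rho,\theta)}\big(E_f|\hat f(0)-f(0)|^2\big)^{1/2}\le C_d\,\rho\,\frac{\theta+\sigma\rho\sqrt{\log N}}{\sqrt N}.
\]
A version which involves neither $\theta$ nor $\rho$ obeys this bound whenever $\theta\le\sigma\rho\sqrt{\log N}$.
\item[(ii)] If $N\ge16$ and $\rho\ge2$, every estimator satisfies
\[
\sup_{f\in\W(\rho,\theta)}E_f|\hat f(0)-f(0)|\ge c_d\min\Big\{\sigma,\ \rho\,\frac{\theta+\sigma\rho\sqrt{\log(1+N/\rho^4)}}{\sqrt N}\Big\}.
\]
\item[(iii)] The program which involves neither $\theta$ nor $\rho$ also returns an estimator $\hat g$ such that, for every function $f$,
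\[
E_f\|\hat g-f\|_{Q_T}^2\le C_d\Big(\sigma^2+\log N\,\inf_KE_f\|K*Y-f\|_{Q_{2T}}^2\Big),
\]
where the infimum is over all filters supported in $Q_T$.
\end{itemize}
\end{theorem}

The estimator $Y(0)$ has risk $\sigma$. So, for $N\ge16$, parts (i) and (ii) give the minimax risk up to constants for every $\theta$, both when $2\le\rho\le N^{1/4-\gamma}$ with $\gamma>0$ fixed and when $\rho\ge N^{1/4}$. Between these two ranges they may differ by a factor of order at most $\sqrt{\log N}$.

Part (iii) says that in quadratic loss no power of $\rho$ is lost at all. For periodic functions this is a classical property of thresholding \cite{DJ}, since the Fourier basis diagonalises every filter. Here there is no such basis, and $f$ may grow exponentially. For instance, we get the following bound on the central part of the design. The corresponding bound of Ostrovskii \cite{Ost} carries an additional power of $\log m$.

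\begin{corollary}\label{cor}
Let $d=1$, and let $f$ belong to an unknown translation invariant space of sequences of dimension $m\ge1$. Then $E_f\|\hat g-f\|^2_{Q_T}\le C\sigma^2m\log N$.
\end{corollary}

For the sup-norm and for confidence bands we take the design periodic: $\mathcal X=G$ is an abelian group of order $n\ge2$. For $a>0$, define
\[
\F(a)=\big\{f:\ \|f-K*f\|_\infty\le a\ \text{ and }\ \sigma\sqrt{\log n}\,\|K\|\le a\ \text{ for some filter }K\text{ on }G\big\}.
\]
No bound is placed on the size of $f$. Let $\U(a)$ be the union of all symmetric, convex, translation invariant sets $\Sigma$ of functions on $G$ whose minimax risk $\inf_{\hat f}\sup_{f\in\Sigma}E_f\|\hat f-f\|_\infty$ is at most $a$. The minimax risk over $\U(a)$ measures the cost of not knowing $\Sigma$.

When $G=\Z_n$ and $B,\sigma>0$ are fixed, write
\[
\F_n(t)=\F(Br_n(t)),\qquad \psi_n(t)=\left(\frac{\log n}{n}\right)^{(2t-1)/(4t+2)}.
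\]
We shall see that $\psi_n(t)$ is the minimax rate over $\F_n(t)$ for $t>1/2$. It has been known since Low \cite{Low} that honest confidence statements do not adapt over full nested smoothness classes. As Hoffmann and Nickl \cite{HN} and Mass\'e and Meiniel \cite{MM} do, we remove a neighbourhood of the smaller class. With $\mathrm{dist}$ the sup-norm distance, $1/2<r<s$ and $\delta_n>0$, put
\[
\mathcal P_n=\F_n(s)\cup\{f\in\F_n(r):\ \mathrm{dist}(f,\F_n(s))\ge\delta_n\}.
\]
A band $C_n$ is a family of data-dependent intervals indexed by $\Z_n$, and $|C_n|$ is the largest of their lengths.

\begin{definition}[Honesty]
$C_n$ is honest with level $\alpha$ over $\mathcal P_n$ if
\[
\limsup_n\sup_{f\in\mathcal P_n}P_f(f\notin C_n)\le\alpha.
\]
\end{definition}

\begin{definition}[Adaptivity]
$C_n$ is adaptive over $\mathcal P_n$ if
\[
\sup_{f\in\F_n(s)}E_f|C_n|=O(\psi_n(s))\qquad\text{and}\qquad\sup_{f\in\mathcal P_n}E_f|C_n|=O(\psi_n(r)).
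\]
\end{definition}

Section~2 states the sup-norm results, then proves all the lower bounds and all the upper bounds. The latter come from one deterministic inequality, Proposition~\ref{oracle}. Section~3 proves the auxiliary results used on the way.

\section{The cost of adaptation and the existence of confidence bands}

\subsection{The main results}

Set
\[
a_*=\sigma\sqrt{\frac{\log n}{n}},\qquad \Psi(a)=\min\Big\{\frac{a^2}{a_*},\ \sigma\sqrt{\log n}\Big\}.
\]

\begin{theorem}\label{thm2}
Let $G$ be an abelian group of order $n\ge2$.
\begin{itemize}
\item For every $a>0$, every estimator has maximal sup-norm risk at least $c\,\Psi(a)$ over $\F(a)$, and also over $\U(a)$.
\item There is an estimator $\tilde f$, depending only on $G$ and $\sigma$, such that
\begin{align*}
\sup_{f\in\F(a)}E_f\|\tilde f-f\|_\infty&\le C\,\Psi(a)&&\text{for all }a\ge a_*,\\
\sup_{f\in\U(a)}E_f\|\tilde f-f\|_\infty&\le C_\gamma\Psi(a)&&\text{for all }0<\gamma<1/2,\ a\ge\sigma n^{-1/2+\gamma}.
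\end{align*}
\end{itemize}
\end{theorem}

Measured in units of $a_*$, the risk is therefore squared when the class is unknown, until it reaches the risk of the raw data. For fixed $\sigma$, it follows that one estimator can be uniformly consistent over all the classes making up $\U(a_n)$ if and only if $a_n=o(r_n(1/2))$. This explains the condition $r>1/2$ in the next result.

\begin{theorem}\label{thm3}
Let $G=\Z_n$, and let $s>r>1/2$, $B>0$ and $\sigma>0$ be fixed.
\begin{itemize}
\item If some band is adaptive and honest with level $\alpha<1/2$ over $\mathcal P_n$, then
\[
\liminf_n\frac{\delta_n}{\psi_n(r)}>0.
\]
\item If $\delta_n\ge C_{B,\sigma}\,\psi_n(r)$, there is a band which is adaptive and honest with every level $\alpha>0$ over $\mathcal P_n$.
\end{itemize}
\end{theorem}

For H\"older balls with the same oracle rates, the critical separation is $r_n(r)$ \cite{HN,MM}. Here it is larger by a power of $n$. Our band uses the distance to the non-convex set $\F_n(s)$, and we do not claim that it can be computed efficiently.

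\subsection{Proof of the lower bounds}

On an abelian group $G$ of order $n$, write $u^\wedge(\chi)=\sum_xu(x)\overline{\chi(x)}$ for each character $\chi$. Then $(K*u)^\wedge=K^\wedge u^\wedge$ and $\|u\|^2=n^{-1}\sum_\chi|u^\wedge(\chi)|^2$. Taking for $K^\wedge$ the indicator of the support of $f^\wedge$, we see that
\begin{equation}\label{proj}
\text{if $f^\wedge$ has $m$ nonzero values, then $f=K*f$ with $\|K\|^2=m/n$.}
\end{equation}
Given a function $f_0$ and a random function $v$ with finitely many possible values, let $Z$ be the density with respect to $P_{f_0}$ of the mixture of the laws $P_{f_0+v}$.

We need four facts, all proved in Section~3. The first is the usual reduction to testing.

\begin{lemma}\label{test}
Let $h>0$.
\begin{itemize}
\item[(a)] Suppose that $v(0)=h$ always and that $E_{f_0}Z^2\le e$. Then every estimator of $f(0)$ has mean absolute error at least $h/(8e)$ at $f_0$ or at one of the $f_0+v$.
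\item[(b)] Suppose that $f_1,\dots,f_m$, $m\ge2$, are at mutual sup-norm distance at least $h$, and that $\|f_j-f_0\|^2\le\frac12\sigma^2\log m$ for all $j$. Then every estimator has sup-norm risk at least $h/14$ at one of $f_1,\dots,f_m$.
\end{itemize}
\end{lemma}

The second says that a small background with random signs lets a filter produce a tall spike at any chosen point.

\begin{proposition}\label{spike}
Let $0<\tau\le n^{-1/4}$, $b>0$ and $0<h\le\tau b\sqrt n/9$. There is a function $f_0$ on $G$ such that each of the functions $f=f_0$ and $f=f_0+h1_{\{x\}}$, $x\in G$, admits a filter with $\|K\|\le\tau$ and $\|f-K*f\|_\infty\le b$.
\end{proposition}

The third is the familiar prior on sparse vectors (see \cite{HJNO15,CCT}), placed on the spectrum.

\begin{proposition}\label{sparse}
Let $\chi_{ij}$, $1\le i\le k$, $1\le j\le p$, be characters which, together with their conjugates, form $2kp$ distinct characters. Draw $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,p\}$, and for $\mu>0$ let $v=\mu\sqrt{2/n}\sum_i\mathrm{Re}\,\chi_{ij_i}$. Then $v^\wedge$ has $2k$ nonzero values and, whatever $f_0$,
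\[
v(0)=\mu k\sqrt{2/n},\qquad\|v\|=\mu\sqrt k,\qquad E_{f_0}Z^2\le\exp\Big(\frac kp\big(e^{\mu^2/\sigma^2}-1\big)\Big).
\]
\end{proposition}

The last one compares the two scales of classes.

\begin{proposition}\label{convex}
For all $a>0$, $\F(a)\subset\U(3a)$. If $0<\gamma<1/2$ and $a\ge\sigma n^{-1/2+\gamma}$, then $\U(a)\subset\F(C_\gamma a)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm1}(ii)]
The class $\W(\rho,\theta)$ increases with $\rho$, and at $\rho=N^{1/4}\ge2$ the claimed bound is of order $\sigma$. So we may assume $2\le\rho\le N^{1/4}$.

Identify $Q_T$ with $G=\Z_{2T+1}^d$, of order $N$. If a function on $G$ admits a filter with $\|K\|\le\rho/\sqrt N$ and $\|f-K*f\|_\infty\le\theta/\sqrt N$, its periodic extension lies in $\W(\rho,\theta)$. The cube $Q_{4T}$ meets each residue class at most $4^d$ times. Supply extra observations so that each class is seen exactly $4^d$ times. The class averages are then sufficient, and it is enough to prove the bound on $G$ with noise level $\sigma'=2^{-d}\sigma$.

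If $\theta>0$, apply Proposition~\ref{spike} with $\tau=\rho/\sqrt N$, $b=\theta/\sqrt N$ and
\[
h=h_1=\min\{\sigma',\ \rho\theta/(9\sqrt N)\}.
\]
For $v=h_11_{\{0\}}$ we have $E_{f_0}Z^2=\exp(h_1^2/\sigma'^2)\le e$. By Lemma~\ref{test}(a), the risk is at least $h_1/(8e)$.

Next let $k=\lfloor\rho^2/2\rfloor\ge\rho^2/4$ and $p=\lfloor(N-1)/(2k)\rfloor$. Since $(N-1)/(2k)\ge3$, we have $p\ge N/(4k)$, and so $p/k\ge N/\rho^4$. As $N$ is odd, $G$ has $(N-1)/2$ pairs of distinct conjugate characters. Apply Proposition~\ref{sparse} with $f_0=0$ and $\mu^2=\sigma'^2\log(1+N/\rho^4)$, which gives $E_{f_0}Z^2\le e$. By \eqref{proj}, each $v$ is reproduced exactly by a filter of norm at most $\rho/\sqrt N$. The risk is therefore at least $h_2/(8e)$, where
\[
h_2=\mu k\sqrt{2/N}\ge c_d\,\sigma\rho^2\sqrt{\log(1+N/\rho^4)/N}.
\]
The larger of the two bounds gives the result.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm2}]
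The class $\F(a)$ increases with $a$, and $\Psi$ is constant beyond $\sigma\sqrt{\log n}\,n^{-1/4}$. So we may assume that $\tau=a/(\sigma\sqrt{\log n})$ is at most $n^{-1/4}$. Apply Proposition~\ref{spike} with $b=a$ and $h=\tau b\sqrt n/9=\Psi(a)/9$. The $n$ functions $f_0+h1_{\{x\}}$ lie in $\F(a)$, and $h^2\le\frac12\sigma^2\log n$. By Lemma~\ref{test}(b), the risk over $\F(a)$ is at least $\Psi(a)/126$. For $\U(a)$, use $\F(a/3)\subset\U(a)$ and $\Psi(a/3)\ge\Psi(a)/9$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm3}]
The class $\F_n(s)$ itself contains tall spikes, so a function with a tall spike need not be far from it. We therefore perturb a member of $\F_n(s)$ which uses up nearly all of the norm allowed to its filter.

Identify an integer $j$ modulo $n$ with the character $e^{2\pi ijx/n}$, and let $n$ be large. For $t=r,s$ write $a_t=Br_n(t)$ and
\[
m_t=(a_t/a_*)^2=(B/\sigma)^2(n/\log n)^{1/(2t+1)}.
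\]
The constraint on the filter in $\F_n(t)$ reads $\sum_j|K^\wedge(j)|^2\le m_t$. Note that $m_s\to\infty$ and $m_s=o(m_r)$.

\emph{The hypotheses.} Let $k=\lfloor m_r/4\rfloor$ and $p=\lfloor n/(5k)\rfloor$. Because $r>1/2$, the ratio $p/k$ is at least a positive power of $n$. Take $v$ as in Proposition~\ref{sparse}, with frequencies in $(n/4,n/2)$ and $\mu^2=\frac12\sigma^2\log(p/k)$. Then
\[
h:=v(0)\asymp m_ra_*\asymp\psi_n(r),\qquad E_{f_0}Z^2\le\exp\big(\sqrt{k/p}\big)\to1.
\]
Let $q$ be the largest integer with $2q+1\le m_s$, and choose
\[
f_0(x)=(h+2na_s)\sum_{|j|\le q}e^{2\pi ijx/n}.
\]
By \eqref{proj}, $f_0\in\F_n(s)$. Also $f_0+v\in\F_n(r)$, since $2q+1+2k\le m_r$.

\emph{The separation.} We claim that
\begin{equation}\label{sep}
\mathrm{dist}(f_0+v,\F_n(s))\ge h/6.
\end{equation}
Suppose instead that $g=f_0+w$ belongs to $\F_n(s)$, with filter $K$, and that $\|w-v\|_\infty\le h/6$. For $|j|\le q$ we have $v^\wedge(j)=0$, so $|g^\wedge(j)|\ge2n^2a_s$, whereas $|(1-K^\wedge(j))g^\wedge(j)|\le na_s$. Hence $|K^\wedge(j)|^2\ge1-1/n$ at these frequencies. The sum of $|K^\wedge(j)|^2$ over all the others is then at most
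\[
m_s-(2q+1)(1-1/n)\le3.
\]

Let $\Phi_m$ be the Fej\'er kernel, with $\Phi_m^\wedge(j)=(1-|j|/m)_+$ for $|j|\le n/2$. It is nonnegative and sums to one. Put $\ell=1_{\{0\}}-2\Phi_{2q+2}+\Phi_{q+1}$. Then $\sum_x|\ell(x)|\le4$ and $0\le\ell^\wedge\le1$, with $\ell^\wedge(j)=0$ for $|j|\le q$ and $\ell^\wedge(j)=1$ for $2q+2\le|j|\le n/2$. Consequently $\ell*f_0=0$, $\ell*v=v$ and $\|\ell*K\|^2\le3/n$. We may write
\[
v=\ell*(v-w)+\ell*(g-K*g)+\ell*K*w.
\]
Evaluate this at $0$, and use $\|w\|\le\|v\|+\sqrt n\,h/6$ and $\|v\|=h\sqrt{n/(2k)}$:
\[
h\le\frac{4+\sqrt3}{6}\,h+4a_s+h\sqrt{\frac3{2k}}.
\]
This fails for large $n$, because $k\to\infty$ and $a_s=\sqrt{m_s}\,a_*=o(h)$. So \eqref{sep} holds.

\emph{The test.} Suppose that $\delta_n/\psi_n(r)\to0$ along a subsequence. Along it, \eqref{sep} eventually puts every $f_0+v$ in $\mathcal P_n$. Let $A$ be the event that $f_0\in C_n$ and $|C_n|<h$. Since $\psi_n(s)=o(h)$, honesty, adaptivity and Markov's inequality give $P_{f_0}(A)\ge1-\alpha-o(1)$. On $A$ the band misses every $f_0+v$, so the mixture gives $A$ probability at most $\alpha+o(1)$. The two probabilities differ by at most $(E_{f_0}Z^2-1)^{1/2}\to0$. This contradicts $\alpha<1/2$.
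\end{proof}

\subsection{Proof of the upper bounds}

\subsubsection{Construction of the estimator}

We work on an abelian group $G$ of order $n\ge2$. A cube of $\Z^d$ will later be placed in a group large enough that nothing wraps around. Fix nonempty sets $W,I\subset G$. The first carries the filters, and the second is where the quadratic loss is measured. Let
\[
J=I\cup(I-W),\qquad D=J\cup(J-W).
\]
Only the observations on $D$ are used. For $S\subset G$, define
\[
[u]_S=\max_\chi|(u1_S)^\wedge(\chi)|,\qquad\text{and set}\qquad\lambda=4\sigma\sqrt{n\log n}.
\]
Fix $\tau\in(0,\infty]$. Over functions $g$ on $J$ and filters $\varphi$ supported in $W$,
\begin{equation}\label{prog}
\begin{gathered}
\text{minimise}\quad\|g-\varphi*Y\|_J+\lambda\|\varphi\|\\
\text{subject to}\quad[Y-g]_I\le\lambda,\quad[Y-g]_J\le\lambda,\quad\|\varphi\|\le\tau.
\end{gathered}
\end{equation}
This is a second-order cone program in at most $2n$ unknowns. It is feasible (take $g=Y$, $\varphi=0$), and its minimisers form a nonempty compact convex set. Let $(\hat g,\hat\varphi)$ be the minimiser of least norm. At each point $x$ with $x-W\subset I$, our estimator is
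\[
\hat f(x)=\hat\varphi*\hat g(x).
\]

The control of a residual in the Fourier sup-norm is taken from \cite{JN}, and the least squares fit of a filter from \cite{HJNO18}. Those methods bound the Fourier $\ell_1$-norm of the filter, which leads to a comparison with $K*K$ in place of $K$ and costs powers of $\rho$. In \eqref{prog}, the variable $g$ absorbs the part of the residual that has a flat spectrum. A Euclidean penalty then suffices, and $K$ itself is a competitor. The fitted filter is applied to $\hat g$, and not to $Y$.

\subsubsection{An oracle inequality}

Let
\[
\Theta=\max\{1,\ [\varepsilon]_I/\lambda,\ [\varepsilon]_J/\lambda,\ [\varepsilon]_D/\lambda\}.
\]
For a filter $K$, put
\[
V=\|f-K*f\|_J+2\lambda\|K\|,\qquad U=\Theta^2V+\Theta(\Theta-1)\lambda.
\]
Lemma~\ref{conc} below shows that $\Theta=1$, and hence $U=V$, with probability at least $1-6n^{-7}$. It also shows that $(E_fU^4)^{1/4}\le C(V+\sigma)$.

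\begin{proposition}\label{oracle}
For every $f$, every value of the noise, and every filter $K$ supported in $W$ with $\|K\|\le\tau$,
\begin{equation}\label{l2}
\|\hat g-f\|_I\le3U.
\end{equation}
Moreover, at every $x$ with $x-W\subset I$,
\begin{equation}\label{pt}
|\hat f(x)-f(x)|\le|f(x)-K*f(x)|+\min\Big\{8\tau U,\ \frac{6U^2}{\lambda}\Big\},
\end{equation}
the first term of the minimum being omitted if $\tau=\infty$.
\end{proposition}

\begin{proof}
By Plancherel's identity, any filter $\varphi$, functions $u,w$ and set $S$ satisfy
\begin{equation}\label{pl}
\|\varphi*(u1_S)\|\le\|\varphi\|\,[u]_S,\qquad|\langle u1_S,\varphi*w\rangle|\le[u]_S\,\|\varphi\|\,\|w\|.
\end{equation}
In particular $\|u\|_S\le[u]_S$. Write $\eta=f-K*f$ and $\beta=\|\eta\|_J$, and note that
\begin{equation}\label{bU}
\beta+2\Theta\lambda\|K\|\le U.
\end{equation}

\emph{Step 1: the value of the program.} The function $g=Y-\varepsilon/\Theta$ and the filter $K$ form a feasible pair, and $g-K*Y=\eta+(1-1/\Theta)\varepsilon-K*(\varepsilon1_D)$ on $J$. By \eqref{pl}, the minimum in \eqref{prog} is at most
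\[
\beta+(\Theta-1)\lambda+(\Theta+1)\lambda\|K\|\le U/\Theta.
\]
Define $v=(\hat g-f)1_J$ and $w=(\hat g-\hat\varphi*f)1_J$. On $J$ we have $w=\hat g-\hat\varphi*Y+\hat\varphi*(\varepsilon1_D)$, so $\|w\|\le\|\hat g-\hat\varphi*Y\|_J+\Theta\lambda\|\hat\varphi\|$. Also $v=\varepsilon-(Y-\hat g)$ on $J$. Therefore
\begin{equation}\label{apriori}
\|w\|\le U,\qquad\Theta\lambda\|\hat\varphi\|\le U,\qquad[v]_I\le2\Theta\lambda,\qquad[v]_J\le2\Theta\lambda.
\end{equation}

\emph{Step 2: elimination of $f$.} Since filters commute,
\[
f-\hat\varphi*f=\eta-\hat\varphi*\eta+K*(f-\hat\varphi*f).
\]
On $J$, $f-\hat\varphi*f$ equals $w-v$. Hence, at every $x$ with $x-W\subset J$,
\begin{equation}\label{id}
(f-\hat\varphi*f)(x)=\eta(x)-\hat\varphi*(\eta1_J)(x)+K*(w-v)(x).
\end{equation}
This applies at every point of $I$, and gives
\[
v=w-\eta+K*v+\hat\varphi*(\eta1_J)-K*w\qquad\text{on }I.
\]

\emph{Step 3: the quadratic loss.} Take the inner product of the last identity with $v1_I$. For the first three terms, use the Cauchy--Schwarz inequality and $\|K*v\|\le\|K\|[v]_J$. The last two terms may have large norms, so for them we use the second inequality of \eqref{pl}. With \eqref{bU} and \eqref{apriori},
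\begin{align*}
\|v\|_I^2&\le\|v\|_I\big(U+\beta+2\Theta\lambda\|K\|\big)+2\Theta\lambda\big(\|\hat\varphi\|\,\beta+\|K\|\,U\big)\\
&\le2U\|v\|_I+2U\big(\beta+\Theta\lambda\|K\|\big)\\
&\le2U\|v\|_I+2U^2.
\end{align*}
Thus $\|v\|_I\le(1+\sqrt3)U$, which proves \eqref{l2}.

\emph{Step 4: the loss at a point.} Let $x-W\subset I$. By \eqref{id},
\begin{align*}
\hat f(x)-f(x)&=\hat\varphi*v(x)-(f-\hat\varphi*f)(x)\\
&=-\eta(x)+\hat\varphi*(v+\eta)(x)-K*(w-v)(x).
\end{align*}
Both convolutions involve only values on $I$, and $\|v+\eta\|_I$ and $\|w-v\|_I$ are at most $4U$. So
\[
|\hat f(x)-f(x)|\le|\eta(x)|+4U\big(\|\hat\varphi\|+\|K\|\big).
\]
Finally, $\|\hat\varphi\|\le\min\{\tau,U/\lambda\}$ and $\|K\|\le\min\{\tau,U/(2\lambda)\}$. This gives \eqref{pt}.
\end{proof}

\subsubsection{Proof of the risk bounds}

\begin{proof}[Proof of Theorem~\ref{thm1}(i) and (iii)]
Identify $Q_{3T}$ with $G=\Z_{6T+1}^d$, so that $N\le n\le3^dN$. Take $W=I=Q_T$, whence $J=Q_{2T}$ and $D=G$. At the points of $J$, convolution in $G$ with a filter supported in $W$ agrees with convolution in $\Z^d$. No periodicity of $f$ is therefore assumed.

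For $f\in\W(\rho,\theta)$ with filter $K$,
\[
V+\sigma\le C_d\big(\theta+\sigma\rho\sqrt{\log N}\big).
\]
With $\tau=\rho/\sqrt N$, inequality \eqref{pt} and Lemma~\ref{conc} bound the root mean square error at $0$ by $\theta/\sqrt N+C\tau(V+\sigma)$. This is the bound in (i). With $\tau=\infty$, they bound it by $\theta/\sqrt N+C(V+\sigma)^2/\lambda$. If $\theta\le\sigma\rho\sqrt{\log N}$, this is at most $C_d\,\sigma\rho^2\sqrt{(\log N)/N}$, which completes (i).

For (iii), take $\tau=\infty$ and any $K$ supported in $Q_T$. By \eqref{l2} and Lemma~\ref{conc}, $E_f\|\hat g-f\|_{Q_T}^2\le C(V^2+\sigma^2)$. Furthermore,
\[
V^2\le C_d\log N\,\big(\|f-K*f\|_J^2+\sigma^2|J|\,\|K\|^2\big)=C_d\log N\;E_f\|K*Y-f\|_J^2.\qedhere
\]
\end{proof}

The first assertion of (i) extends to the other settings of \cite{JN}. The proofs of Proposition~\ref{oracle} and Lemma~\ref{conc} apply to complex signals, filters and noise. The bound $8\tau U$ is affine in the bias, so it can be integrated when $f$ is random and independent of the noise, with a bias controlled in mean square. Lastly, take $W=\{\kappa,\dots,T\}^d$ and $I=-W$, with $0\le\kappa\le T$. For oracle filters supported in $W$, this gives the same upper bound for predicting $f(0)$ from the data on $\{-3T,\dots,-\kappa\}^d$. The factor $\rho^2$ thus disappears from \cite[Theorem 5]{JN} too.

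\begin{proof}[Proof of Corollary~\ref{cor}]
We use a standard construction (see \cite{HJNO18}). Restrict the space to $\{0,\dots,T\}$, and let $\Pi$ be the orthogonal projection onto this restriction. Its trace is at most $m$, so some row $i$ has $\sum_j\Pi_{ij}^2=\Pi_{ii}\le m/(T+1)$. The relation $g(i)=\sum_j\Pi_{ij}g(j)$ holds for every translate $g$ of $f$. So the filter defined by $K(i-j)=\Pi_{ij}$ is supported in $Q_T$ and satisfies $f=K*f$. Then $E_f\|K*Y-f\|_{Q_{2T}}^2\le4\sigma^2m$, and Theorem~\ref{thm1}(iii) applies.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm2}]
Take $W=I=G$ and $\tau=\infty$. Let $f\in\F(a)$ with $a\ge a_*$. Its filter has $V\le9\sqrt n\,a$, and $\lambda=4na_*$. By \eqref{pt},
\begin{equation}\label{sup}
\|\hat f-f\|_\infty\le123\,a^2/a_*\qquad\text{on the event }\{\Theta=1\}.
\end{equation}
By \eqref{pt} and Lemma~\ref{conc}, also $E_f\|\hat f-f\|_\infty\le Ca^2/a_*$.

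Let $\tilde f(x)$ be the projection of $\hat f(x)$ onto the interval $[Y(x)-z,Y(x)+z]$, where $z=4\sigma\sqrt{\log n}$. Then
\[
\|\tilde f-f\|_\infty\le\min\big\{z+\|\varepsilon\|_\infty,\ \|\hat f-f\|_\infty+(\|\varepsilon\|_\infty-z)_+\big\}.
\]
We have $E\|\varepsilon\|_\infty\le2\sigma\sqrt{\log n}$ and $E(\|\varepsilon\|_\infty-z)_+\le n\int_z^\infty e^{-y^2/(2\sigma^2)}dy\le Ca_*$. This proves the bound over $\F(a)$. The bound over $\U(a)$ follows from Proposition~\ref{convex}, after enlarging $C_\gamma$ so that $C_\gamma\sigma n^{-1/2+\gamma}\ge a_*$ for all $n$.
\end{proof}

\subsubsection{Proof of honesty and adaptivity}

We prove the second part of Theorem~\ref{thm3} with the distance test of \cite{HN,MM}. Let $L=123B^2/\sigma$, and suppose that $\delta_n\ge3L\psi_n(r)$. With $\hat f$ as in \eqref{sup}, define
\[
C_n=\begin{cases}\hat f\pm L\psi_n(s)&\text{if }\mathrm{dist}(\hat f,\F_n(s))\le L\psi_n(r),\\ \hat f\pm L\psi_n(r)&\text{otherwise.}\end{cases}
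\]
Let $n$ be so large that $Br_n(s)\ge a_*$, and suppose that $\Theta=1$. By \eqref{sup}, $\|\hat f-f\|_\infty\le L\psi_n(t)$ for $f\in\F_n(t)$ and $t=r,s$. If $f\in\F_n(s)$, the narrow band is selected and covers $f$. If $f\in\mathcal P_n\setminus\F_n(s)$, then $\mathrm{dist}(\hat f,\F_n(s))\ge2L\psi_n(r)$, so the wide band is selected and covers $f$.

The coverage is therefore at least $1-6n^{-7}$ throughout $\mathcal P_n$. The width never exceeds $2L\psi_n(r)$, and for $f\in\F_n(s)$,
\[
E_f|C_n|\le2L\psi_n(s)+12Ln^{-7}\psi_n(r)=O(\psi_n(s)).
\]
This completes the proof of Theorem~\ref{thm3}.

\section{Auxiliary results}

We first prove the testing lemma and the two constructions used in the lower bounds. We then relate convex classes to filters, and end with the bound on the noise.

\subsection{Proof of Lemma~\ref{test} and of Propositions~\ref{spike} and~\ref{sparse}}

\begin{proof}[Proof of Lemma~\ref{test}]
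(a) Let $A=\{\hat f(0)-f_0(0)>h/2\}$. If $P_{f_0}(A)\ge1/(4e)$, the error at $f_0$ is at least $h/(8e)$. Otherwise the mixture gives $A$ probability at most $(eP_{f_0}(A))^{1/2}\le1/2$, by the Cauchy--Schwarz inequality. The error at some $f_0+v$ is then at least $h/4$.

(b) The events $A_j=\{\|\hat f-f_j\|_\infty<h/2\}$ are disjoint. Under $P_{f_0}$, the density of $P_{f_j}$ has second moment $\exp(\|f_j-f_0\|^2/\sigma^2)\le\sqrt m$. Hence
\[
\frac1m\sum_jP_{f_j}(A_j)\le\frac{m^{1/4}}m\sum_jP_{f_0}(A_j)^{1/2}\le m^{-1/4}\le\frac67.
\]
For some $j$, the error is thus at least $h/2$ with probability at least $1/7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{spike}]
Let $\zeta(y)$, $y\in G$, be independent uniform signs. For $z\ne0$, the sum $R(z)=\sum_y\zeta(y)\zeta(y+z)$ has mean zero, and changing one sign changes it by at most $4$. The bounded differences inequality gives $P\big(|R(z)|>\sqrt{8n\log(2n)}\big)\le1/n$. There are $n-1$ values of $z$, and $8\log(2n)\le9\sqrt n$. So we can fix signs with $|R(z)|\le3n^{3/4}$ for all $z\neq0$.

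Let $f_0=b\zeta/3$, for which the zero filter will do. For $f=f_0+h1_{\{x\}}$, take
\[
K(y)=\frac{3h}{nb}\,\zeta(x-y),\qquad\text{so that}\qquad\|K\|=\frac{3h}{b\sqrt n}\le\tau.
\]
Then $K*f_0(z)=hR(z-x)/n$, which equals $h$ at $z=x$. In the decomposition
\[
f-K*f=f_0+\big(h1_{\{x\}}-K*f_0\big)-hK(\cdot-x),
\]
the three terms have sup-norms at most $b/3$, $3hn^{-1/4}$ and $3h^2/(nb)$. Since $h\le bn^{1/4}/9$, each of these is at most $b/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sparse}]
The functions $\sqrt{2/n}\,\mathrm{Re}\,\chi_{ij}$ are orthonormal, and each equals $\sqrt{2/n}$ at $0$. This gives the assertions about $v$. If $v'$ is an independent copy of $v$, then $\langle v,v'\rangle/\mu^2$ is binomial with parameters $k$ and $1/p$. So
\[
E_{f_0}Z^2=E\exp\big(\langle v,v'\rangle/\sigma^2\big)=\Big(1+\frac{e^{\mu^2/\sigma^2}-1}{p}\Big)^k,
\]
and it remains to use $1+y\le e^y$.
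\end{proof}

\subsection{Convex classes and filters}

We prove Proposition~\ref{convex}. Let $\sigma\sqrt{\log n}\,\|K\|\le a$. The set $\{f:\|f-K*f\|_\infty\le a\}$ is symmetric, convex and translation invariant. On it, $K*Y$ has risk at most $a+\sigma\|K\|\sqrt{2\log(2n)}\le3a$. Hence $\F(a)\subset\U(3a)$.

For the converse, let $a\ge\sigma n^{-1/2+\gamma}$. If $n^{\gamma}<4\log n$, then $n$ is bounded in terms of $\gamma$, and the filter $1_{\{0\}}$ puts every function in $\F(C_\gamma a)$. So assume $n^\gamma\ge4\log n$. Let $\Sigma$ be a nonempty symmetric, convex, translation invariant set with minimax risk at most $a$. As in \cite{Don}, we use the modulus
\[
\omega=\sup\{f(0):\ f\in\Sigma,\ \|f\|\le\sigma\sqrt{\log n}\}.
\]

We first find a filter. Let $|\cdot|_\Sigma$ be the gauge of $\Sigma$ on its linear span. Give $\mathrm{span}(\Sigma)\times\mathbb R^G$ the seminorm $\max\{|f|_\Sigma,\|g\|/(\sigma\sqrt{\log n})\}$. On the diagonal, the linear form $(f,f)\mapsto f(0)$ is bounded by $\omega$ times this seminorm. Extend it with the same bound by the Hahn--Banach theorem, and write the value of the extension at $(0,g)$ as $K*g(0)$. Then $\sigma\sqrt{\log n}\,\|K\|\le\omega$. The value at $(f,0)$ is $f(0)-K*f(0)$, which is at most $\omega$ in modulus for $f\in\Sigma$. By translation invariance, $\|f-K*f\|_\infty\le\omega$ on $\Sigma$.

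It remains to show that $\omega\le C_\gamma a$, and we may suppose $\omega>2a$. Choose $f\in\Sigma$ with $\|f\|\le\sigma\sqrt{\log n}$ and $f(0)>\omega/2$. The set $S=\{x:|f(x)|>f(0)/2\}$ contains $0$, and
\[
|S|\le4\sigma^2(\log n)/a^2\le4n^{1-2\gamma}\log n\le n^{1-\gamma}.
\]
Pick points $x_1,x_2,\dots$ with $x_j\notin x_i+S$ for $i<j$, for as long as this is possible. We obtain $m\ge n/|S|\ge n^\gamma$ points, so $m\ge2$. The functions $f_j=\sqrt{\gamma/2}\,f(\cdot-x_j)$ lie in $\Sigma$ and satisfy $\|f_j\|^2\le\frac12\sigma^2\log m$. For $i<j$, the values of $f_i$ and $f_j$ at $x_j$ differ by at least $\sqrt{\gamma/2}\,f(0)/2$. Lemma~\ref{test}(b), with $f_0=0$, gives $a\ge\sqrt{\gamma/2}\,\omega/56$. This proves the proposition.

\subsection{A concentration inequality}

\begin{lemma}\label{conc}
For $z\ge1$, $P(\Theta>z)\le6n^{1-8z^2}$. For fixed $f$ and $K$, $(E_fU^4)^{1/4}\le C(V+\sigma)$.
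\end{lemma}

\begin{proof}
Fix a nonempty set $S$ and a character $\chi$, and let $X=(\varepsilon1_S)^\wedge(\chi)$. Its real and imaginary parts $X_1,X_2$ are centred Gaussian, with variances $\nu_1,\nu_2$ such that $\nu_1+\nu_2=\sigma^2|S|\le\sigma^2n$. If $|X|>y$, then $X_i^2>y^2\nu_i/(\nu_1+\nu_2)$ for $i=1$ or $i=2$. So
\[
P(|X|>y)\le2\exp\big(-y^2/(2\sigma^2n)\big).
\]
(For complex noise with independent $\mathcal N(0,\sigma^2)$ parts, $|X|^2$ is exponential and the same bound holds.) Take $y=z\lambda$, and sum over the $n$ characters and the three sets $I,J,D$. This gives the first assertion.

Integrating this tail yields $E(\Theta^81_{\{\Theta>1\}})\le Cn^{-7}$. Since $U\le\Theta^2V+\lambda\Theta^21_{\{\Theta>1\}}$,
\[
(E_fU^4)^{1/4}\le CV+C\lambda n^{-7/4}\le C(V+\sigma).\qedhere
\]
\end{proof}

\end{document}
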